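# A short proof of the efficiency of symmetrized empirical estimators for reversible Markov chains

Claude

*Autonomous unpublished manuscript*

Consider a reversible, positive Harris recurrent Markov chain that is geometrically ergodic in $L_2$, and a square-integrable function of two successive observations. Greenwood and Wefelmeyer showed that the symmetrized empirical estimator of its stationary expectation is regular and efficient. We give a short proof in which the canonical gradient is never calculated. Its defining equation says that it has the same symmetric part as the centred function, and a telescoping sum does the rest. For a stationary chain, geometric ergodicity can be replaced by the requirement that some regular estimator exists.

*Keywords:* canonical gradient; efficient estimation; Riesz representation; time reversal

## 1. Introduction

Let $X_0,\dots,X_n$ be observed from a Markov chain whose transition distribution $Q$ and invariant distribution $\pi$ are unknown. Write $\mu(dx,dy)=\pi(dx)Q(x,dy)$. For a function $f(x,y)$ put

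$$
\bar f(x,y)=f(y,x),\qquad f_s=\tfrac12(f+\bar f),\qquad E_nf=\frac1n\sum_{i=1}^n f(X_{i-1},X_i).
$$

The chain is *reversible* if $\mu$ is symmetric. In that case $\mu f=\mu f_s$, and this expectation can be estimated by the *symmetrized empirical estimator* $E_nf_s$. Greenwood and Wefelmeyer (1999, Theorem 2) prove that, for $f\in L_2(\mu)$, this estimator is regular and efficient in the model of all reversible chains, at each $Q$ that is positive Harris recurrent and geometrically ergodic in $L_2(\pi)$. Our purpose is to give a simpler proof under the same assumptions.

The original proof perturbs $Q$ and follows the effect on $\pi$ through the perturbation theory of Kartashov (1985). It calculates the adjoint of an operator built from the potential series of $Q$, and restores reversibility of the perturbed chains by a separate construction. The influence function of the estimator comes from the martingale approximation of Gordin and Lifšic (1978), and is then shown to be the canonical gradient.

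Bickel and Kwon (2001) parametrize Markov chain models by $\mu$ instead of $Q$. The shortest earlier treatment known to us is the application of this idea to reversible chains by Greenwood, Schick and Wefelmeyer (2001); we describe these two papers from memory. We take from them the idea of perturbing $\mu$. Their calculus passes from the nonparametric model to a submodel, and so still starts from the influence function given by the martingale approximation.

We argue in the opposite direction. The canonical gradient $g$ exists by the Riesz representation theorem, and its defining equation reads

$$
g_s=f_s-\mu f .
$$

Sums of $g_s$ and of $g$ along the chain differ only by boundary terms, so $g$ is the influence function of $E_nf_s$. We need not solve a Poisson equation or calculate an adjoint, and we invoke neither a martingale approximation theorem nor perturbation theory.

The displayed identity is a form of the forward–backward martingale decomposition of Lyons and Zheng (1988). Brown, Rosenthal and Zhou (2026, Section 2.5), for example, derive it from the Poisson equation for functions of one argument. Our point is that it is already contained in the definition of a gradient. For finite state spaces, the underlying geometry of reversible kernels is described by Wolfer and Watanabe (2021).

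Section 2 recalls the general efficiency criterion. In Section 3, Theorem 1, we prove the result of Greenwood and Wefelmeyer. Section 4, which is not needed for this, extends the argument to stationary chains without geometric ergodicity. Two elementary lemmas are proved in Section 5.

## 2. Submodels and efficiency

This section collects standard facts, none of which involves reversibility. For functions of one and two arguments, write

$$
(Qu)(x)=\int Q(x,dy)u(y),\qquad (Qf)(x)=\int Q(x,dy)f(x,y),\qquad Q^jf=Q^{j-1}Qf .
$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\mu)$, and $\|\cdot\|$ the norm of $L_2(\mu)$ or $L_2(\pi)$. By Jensen's inequality, $Q$ does not increase norms. The assumptions of Greenwood and Wefelmeyer (1999) are as follows.

**Assumption 1.** *$Q$ is positive Harris recurrent, with invariant distribution $\pi$.*

**Assumption 2.** *$Q$ is geometrically ergodic in $L_2(\pi)$, that is, $\sup\{\|Q^ju-\pi u\|:\|u\|\le1\}\to0$ as $j\to\infty$.*

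The initial distribution is fixed but arbitrary. Under Assumption 1, almost surely, the pairs $(X_{i-1},X_i)$ visit a given $\mu$-null set only finitely often, and for given $v\in L_2(\pi)$,

$$
n^{-1/2}v(X_n)\to0. \tag{2.1}
$$

Indeed, for the stationary chain both statements follow from the Borel–Cantelli lemma. They therefore hold for all starting points in a set of full $\pi$-measure. A Harris chain reaches this set almost surely, and both events are shift invariant.

Let $H=\{h\in L_2(\mu):Qh=0\}$. The orthogonal projection of $L_2(\mu)$ onto $H$ is

$$
(Df)(x,y)=f(x,y)-(Qf)(x).
$$

Transition distributions $Q_n(x,dy)=Q(x,dy)q_n(x,y)$ have *Hellinger derivative* $h\in H$ if

$$
\int Q(x,dy)\Big[n^{1/2}\{q_n(x,y)^{1/2}-1\}-\tfrac12h(x,y)\Big]^2\le r_n(x), \tag{2.2}
$$

where $r_n\downarrow0$ pointwise and $\pi r_n<\infty$ for large $n$.

A submodel is described locally by a linear space $H_0\subset H$ and, for each $h\in H_0$, a sequence $Q_{nh}$ in the submodel with Hellinger derivative $h$. Let $P_n$ and $P_{nh}$ be the laws of the observations under $Q$ and $Q_{nh}$. Under Assumption 1 we have $n^{1/2}E_nh\Rightarrow N(0,\|h\|^2)$ under $P_n$ for all $h\in H$, and *local asymptotic normality* holds (see Höpfner, Jacod and Ladelli 1990; Höpfner 1993):

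$$
\log\frac{dP_{nh}}{dP_n}=n^{1/2}E_nh-\tfrac12\|h\|^2+o_{P_n}(1).
$$

A functional $t(Q)$ has *canonical gradient* $g$ if $g$ lies in the closure of $H_0$ and

$$
n^{1/2}\{t(Q_{nh})-t(Q)\}\to\langle g,h\rangle\qquad\text{for }h\in H_0 .
$$

An estimator $T_n$ is *regular* if $n^{1/2}\{T_n-t(Q_{nh})\}$ has the same limit law under $P_{nh}$ for all $h\in H_0$. By the convolution theorem (Hájek 1970; van der Vaart and Wellner 1996, Theorem 3.11.2), this law is the convolution of $N(0,\|g\|^2)$ with another law. The estimator is *efficient* if the limit is $N(0,\|g\|^2)$ itself. By Le Cam's third lemma, $T_n$ is regular and efficient if

$$
n^{1/2}\{T_n-t(Q)\}=n^{1/2}E_ng+o_{P_n}(1). \tag{2.3}
$$

## 3. Reversible Markov chains

From now on $Q$ is reversible. The directions in which $\mu$ can move while remaining a symmetric probability measure form the closed subspace

$$
K=\{k\in L_2(\mu):\ k=\bar k,\ \mu k=0\}.
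$$

Since $\mu$ is symmetric, the orthogonal projection of $f\in L_2(\mu)$ onto $K$ is $f_s-\mu f$.

A *perturbation in direction* $k\in K$ is a sequence of reversible transition distributions $Q_n$ which has Hellinger derivative $Dk$ and whose stationary pair laws $\mu_n$ fulfil

$$
n^{1/2}(\mu_nf-\mu f)\to\langle f,k\rangle\qquad\text{for }f\in L_2(\mu). \tag{3.1}
$$

**Lemma 1.** *Under Assumption 1 there is a perturbation in every direction $k\in K$.*

**Lemma 2.** *Under Assumption 2 there is a constant $c$ such that $\|k\|\le c\|Dk\|$ for all $k\in K$.*

Both are proved in Section 5. The local parameter space of the reversible model is $H_0=DK$. For $h=Dk$ we let $Q_{nh}$ be any perturbation in direction $k$; nothing below depends on the choice. Remark 1 checks that this is the local model of Greenwood and Wefelmeyer (1999).

For $k\in K$, put $h=Dk$ and $v=Qk$. Then $h(x,y)=k(x,y)-v(x)$ and $\bar h(x,y)=k(x,y)-v(y)$, so that

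$$
h_s(x,y)=h(x,y)+\tfrac12\{v(x)-v(y)\}. \tag{3.2}
$$

**Theorem 1** (Greenwood and Wefelmeyer). *Let $Q$ be reversible and fulfil Assumptions 1 and 2, and let $f\in L_2(\mu)$. Then, in the model of all reversible Markov chains, $E_nf_s$ is a regular and efficient estimator of $\mu f$.*

**Proof.** By Lemma 2, the inner product $\langle Dk,Dk'\rangle$ gives an equivalent norm on $K$. The Riesz representation theorem therefore provides $k_0\in K$ such that $g=Dk_0$ fulfils

$$
\langle g,Dk\rangle=\langle f,k\rangle\qquad\text{for }k\in K. \tag{3.3}
$$

By (3.1), $g$ is the canonical gradient of $\mu f$.

Since $g\in H$, the left side of (3.3) equals $\langle g,k\rangle$. Thus $f$ and $g$ have the same projection onto $K$. As $\mu g=0$, this means that

$$
f_s-\mu f=g_s\qquad\mu\text{-almost everywhere}. \tag{3.4}
$$

Now apply (3.2) to $g$, with $v=Qk_0$, and sum along the chain. The exceptional null set affects only finitely many terms, so

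$$
n^{1/2}(E_nf_s-\mu f)=n^{1/2}E_ng+\tfrac12n^{-1/2}\{v(X_0)-v(X_n)\}+o_{P_n}(1).
$$

By (2.1) this is (2.3). $\square$

The following remarks relate the theorem to its original formulation.

**Remark 1.** Greenwood and Wefelmeyer write the local parameter space as $\{h\in H:Bh\text{ symmetric}\}$, where

$$
(Bh)(x,y)=h(x,y)+\sum_{j\ge1}(Q^j\bar h)(x).
$$

They use reversible sequences with Hellinger derivative $h$ for which (3.1) holds with $k=Bh$. If $Bh$ is symmetric, then $Bh\in K$ and $DBh=h$, because $D$ annihilates functions of $x$. Conversely, let $h=Dk$ with $k\in K$, and put $v=Qk$. Then $Q\bar h=v-Qv$, so the series telescopes to $v$ and $Bh=k$. Hence their local parameter space and their admissible sequences are the same as ours.

**Remark 2.** Their explicit influence function can be read off afterwards. Applying $Q$ to (3.4) and using (3.2) gives $\frac12(v-Qv)=Qf_s-\mu f$. Hence

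$$
g(x,y)=f_s(x,y)-\mu f+u(y)-u(x),\qquad u=\tfrac12v=\sum_{j\ge1}(Q^jf_s-\mu f).
$$

## 4. Dropping geometric ergodicity

Assumption 2 served only to show that the canonical gradient exists and lies in $H_0$ itself. For a stationary chain, existence suffices. The extra step is an approximation by forward and backward martingales, familiar from work on the central limit theorem of Kipnis and Varadhan (1986).

We keep the local model of Section 3. The map $D$ is still one-to-one on $K$. For if $Dk=0$, then $k(x,y)=v(x)=v(y)$ almost everywhere, and the ergodic theorem gives $v=\pi v=0$.

**Theorem 2.** *Let $Q$ be reversible and fulfil Assumption 1, let $X_0$ have distribution $\pi$, and let $f\in L_2(\mu)$. In the model of all reversible Markov chains, the following are equivalent.*

(a) *There is a constant $C$ such that $|\langle f,k\rangle|\le C\|Dk\|$ for all $k\in K$.*

(b) *The functional $\mu f$ has a canonical gradient, and $E_nf_s$ is regular and efficient.*

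(c) *Some estimator of $\mu f$ is regular.*

**Proof.** Assume (a). The Riesz representation theorem gives $g$ in the closure of $H_0$ fulfilling (3.3), and (3.4) follows as before. Put $R_nh=n^{1/2}E_n(h_s-h)$. To obtain (2.3), and hence (b), it suffices to show that $R_ng\to0$ in mean square.

For $h\in H$, the variable $n^{1/2}E_nh$ is a normalized sum of martingale differences and has second moment $\|h\|^2$. So has $n^{1/2}E_n\bar h$, since $(X_n,\dots,X_0)$ is distributed as $(X_0,\dots,X_n)$. Thus $R_nh$ has second moment at most $\|h\|^2$ for every $n$. For $h\in H_0$, relation (3.2) shows that $R_nh\to0$ in mean square. The uniform bound extends this to the closure of $H_0$.

Clearly (b) implies (c). Assume (c), and let $\varphi$ be the characteristic function of the limit law. For $k\ne0$, the convolution theorem on the line spanned by $Dk$ gives

$$
|\varphi(z)|\le\exp\Big\{-\frac{z^2\langle f,k\rangle^2}{2\|Dk\|^2}\Big\}.
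$$

Choosing $z\neq0$ with $\varphi(z)\ne0$, we obtain (a). $\square$

## 5. Proofs of the lemmas

**Proof of Lemma 1.** Take a real-valued, everywhere symmetric version of $k$. Set it equal to zero whenever $x$ or $y$ lies in the $\pi$-null set where $Qk^2=\infty$. Then $Qk^2$ is finite everywhere.

Let $k_n$ be $k$ truncated at $\pm\frac12n^{1/2}$. The weight $w_n=1+n^{-1/2}k_n$ is symmetric, with values in $[\frac12,\frac32]$. Define

$$
q_n(x,y)=\frac{w_n(x,y)}{(Qw_n)(x)},\qquad Q_n(x,dy)=Q(x,dy)q_n(x,y),\qquad \pi_n(dx)=\pi(dx)\frac{(Qw_n)(x)}{\mu w_n}.
$$

Then $\mu_n(dx,dy)=\pi_n(dx)Q_n(x,dy)$ has the symmetric $\mu$-density $w_n/\mu w_n$. Hence $Q_n$ is reversible with invariant distribution $\pi_n$. It has no other, since $q_n>0$ preserves irreducibility. By dominated convergence and $\mu k=0$,

$$
n^{1/2}(\mu_nf-\mu f)=\frac{\langle f-\mu f,k_n\rangle}{\mu w_n}\to\langle f,k\rangle ,
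$$

which is (3.1). Further,

$$
d_n:=n^{1/2}(q_n^{1/2}-1)-\tfrac12Dk=\frac{Dk_n}{(1+q_n^{1/2})\,Qw_n}-\tfrac12Dk
$$

tends to zero everywhere, and $|d_n|\le\frac52(|k|+Q|k|)$. Therefore $r_n=Q(\sup_{m\ge n}d_m^2)$ is at most $25\,Qk^2$ and, by dominated convergence, decreases to zero everywhere. This proves (2.2) with $h=Dk$. $\square$

**Proof of Lemma 2.** By Assumption 2, choose $j$ such that $\|Q^ju\|\le\frac12\|u\|$ whenever $\pi u=0$. Let $k\in K$, $h=Dk$ and $v=Qk$. Then $\pi v=0$, and $\bar h(x,y)=k(x,y)-v(y)$ gives $Q\bar h=v-Qv$. Since $Q$ does not increase norms,

$$
\tfrac12\|v\|\le\|v-Q^jv\|\le j\|v-Qv\|\le j\|\bar h\|=j\|h\|.
$$

Hence $\|k\|\le\|h\|+\|v\|\le(1+2j)\|h\|$. $\square$
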